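\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\newcommand{\Tmin}{T_{\text{on}}^{\text{min}}}
\newcommand{\ton}{t_{\text{on}}}
\newcommand{\Imax}{I_{\text{max}}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{A Note on Constant Off-Time Current-Mode Control\\ with Relaxation Filters of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\maketitle

\begin{abstract}
The large-signal stability criterion in the note of Cui and Avestruz on filtered current-mode control covers a single first-order filter. It needs a short time constant and an upper bound on the inductor current. This paper treats constant off-time control with any positively weighted sum of first-order sections, with all filter states carried from cycle to cycle. The command and the ramp slopes are constant, and the interference repeats in every cycle. If the interference is below an explicit positive bound, every trajectory with nonnegative inductor current converges to the operating point, for any order, any time constants, and any load. Among load-independent bounds, this one is optimal up to a factor that depends only on the switching times. A second bound contains the criterion of that note and is asymptotically exact for fast filters. The positivity of the weights cannot be dropped.
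\end{abstract}

\section{Introduction}
A low-pass filter on the current sensor suppresses interference, but it also gives the current control loop a memory of earlier cycles. Within the control conditioning framework of \cite{partone,parttwo,lcss}, Cui and Avestruz gave a small-gain criterion for the global stability of this loop with a first-order filter \cite[Theorem 2]{note}. Even without interference, that criterion fails for large currents, and it fails for every time constant above $5/8$ of the on time. The variant stated in \cite[Theorem 2]{parttwo} is also first order and also bounds the current.

The order of the filter matters. The comparator fixes the filter output when it trips, so a first-order filter leads to a scalar map as long as the minimum on time is inactive. A filter of order $N$ has $N-1$ further states that the comparator does not fix. Sampled-data analysis decides local stability in any order \cite{fang}. For pulse-modulated systems, global stability can be tested by frequency-domain conditions or linear matrix inequalities \cite{gelig,churilov}. We know of no earlier large-signal result for the present loop beyond first order.

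This paper gives such a result for all finite-order relaxation filters, that is, positively weighted sums of first-order sections \cite{willems,chaffey}. As in \cite{note}, the slopes are constant, the interference repeats in every cycle, the inductor current is assumed to stay nonnegative, and stability refers to a constant command. Theorem~\ref{thm:main} shows that without interference the loop is always stable, and it gives two bounds on the admissible interference. Theorem~\ref{thm:margin} determines the load-independent interference margin up to a factor that does not depend on the filter. Theorem~\ref{thm:cascade} shows that a cascade of two first-order filters can be unstable without interference. Section~\ref{sec:cot} discusses valley control.

The proof shows that all first-order sections, whatever their time constants, are dissipative with respect to one common supply rate. It draws on storage functions \cite{willems}, integrals of monotone nonlinearities \cite{zames}, conjugate convex Lyapunov functions \cite{goebel}, and averaging over a switching interval in the spirit of \cite{gelig}.

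\section{System Description}
Let $m_1>0$ and $m_2>0$ be the rising and falling slopes of the inductor current, and let $\Toff>0$ be the fixed off time. The steady-state on time is $\Ton=m_2\Toff/m_1$, and the minimum on time satisfies $0<\Tmin<\Ton$. We write
\begin{align}
T=\Ton+\Toff,\qquad D=\frac{\Ton}{T},\qquad \rho=\frac{\Tmin+\Toff}{T}.
\end{align}
The filter has the transfer function
\begin{align}\label{eq:filter}
H(s)=\sum_{j=1}^N\frac{\mu_j}{1+s\tau_j},\qquad \tau_j>0,\quad \mu_j>0,\quad \sum_{j=1}^N\mu_j=1 .
\end{align}
Up to a gain, this is the Foster form of an RC driving-point impedance that is finite at dc and vanishes at high frequency. An example is a sense resistor shunted by a capacitor and by any number of RC dampers. The initial value of the impulse response and the value of the step response at $\Ton$ are
\begin{align}
h(0)=\sum_j\frac{\mu_j}{\tau_j},\qquad S=\sum_j\mu_jS_j,\qquad S_j=1-e^{-\Ton/\tau_j}.
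\end{align}

Following \cite{note}, the filter input is zero in the off interval. In the on interval it is the inductor current plus a continuous interference $w(t)$, where $t$ is measured from turn-on. Let $y_j[n]$ be the state of section $j$ at the $n$th turn-off, and let $i_v[n]$ be the valley current that follows. For $n\ge1$ and $t=\ton[n]$,
\begin{align}
i_v[n]&=i_v[n-1]+m_1(t-\Ton),\nonumber\\
y_j[n]&=e^{-(t+\Toff)/\tau_j}y_j[n-1]+\int_0^t\frac{e^{-(t-r)/\tau_j}}{\tau_j}\big(i_v[n-1]+m_1r+w(r)\big)\,\dd r .\label{eq:model}
\end{align}
The on time is the first $t\ge\Tmin$ at which the output $y=\sum_j\mu_jy_j$ is at least the constant command $I_c$. It is finite because the ramp is unbounded. Hence
\begin{align}\label{eq:trigger}
y[n]\ge I_c,\quad\text{with equality if }\ton[n]>\Tmin\qquad(n\ge1).
\end{align}
The case $N=1$ with $y[n]=I_c$ is the model of \cite{note}.

If $t=\Ton$ and the valley current is $v$, then (\ref{eq:model}) has a unique fixed point $y_{j*}(v)$, which is affine and strictly increasing in $v$. The operating point is defined by $\sum_j\mu_jy_{j*}(I_v)=I_c$. We denote by $\chi[n]$ the vector with entries $i_v[n]-I_v$ and $y_j[n]-y_{j*}(I_v)$. The loop is called \emph{globally asymptotically stable in continuous conduction} if the following two properties hold.
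\begin{itemize}
\item[(S1)] For every $B>0$ there are $C>0$ and $\lambda\in(0,1)$ such that $\|\chi[n]\|\le C\lambda^n\|\chi[0]\|$ along every trajectory with $\|\chi[0]\|\le B$ and $i_v[n]\ge0$ for all $n\ge0$.
\item[(S2)] If $I_v>0$, every trajectory that starts close enough to the operating point has $i_v[n]>0$ for all $n$.
\end{itemize}
The interference class of \cite{note} is
\begin{align}\label{eq:class}
w(t)=\frac1{2\pi}\int W(\omega)e^{\mathrm{i}\omega t}\,\dd\omega,\qquad \frac1{2\pi}\int|W(\omega)|\,\dd\omega\le A_{ub},\qquad W(\omega)=0\ \text{for }|\omega|<\omega_l .
\end{align}
Every member of this class satisfies $|w|\le A_{ub}$.

\begin{theorem}\label{thm:main}
Consider the constant off-time loop with a filter (\ref{eq:filter}) and a constant command for which $I_v\ge0$. The loop is globally asymptotically stable in continuous conduction in each of the following cases.

(a) The interference satisfies $|w|\le A_{ub}$, and
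\begin{align}\label{eq:conda}
A_{ub}<\frac{\rho\,(1-D)}{8\,(2-D)}\,\frac{m_1S}{h(0)} .
\end{align}

(b) The interference satisfies (\ref{eq:class}), and with $d_j=e^{-\Tmin/\tau_j}$,
\begin{align}\label{eq:condb}
\sum_{j=1}^N\frac{\mu_j}{m_1\tau_j}\left[\frac{d_j\,m_1\Tmin}{(1-d_j)^2}+\frac{A_{ub}}{1-d_j}+\frac{2d_j}{(1-d_j)^2}\frac{A_{ub}}{\sqrt{1+\omega_l^2\tau_j^2}}\right]<\frac12 .
\end{align}
In particular, for $w=0$ the conclusion holds for every filter (\ref{eq:filter}) and every $I_v\ge0$.
\end{theorem}

For comparison, \cite[Theorem 2]{note} assumes $N=1$, an inductor current in $[0,\Imax]$, and
\begin{align}\label{eq:old}
\frac{1}{m_1\tau}\left[\frac{d\,\Imax}{(1-d)^2}+\frac{A_{ub}}{1-d}+\frac{1+d^2}{(1-d)^2}\frac{A_{ub}}{\sqrt{1+\omega_l^2\tau^2}}\right]<\frac12 .
\end{align}
Since $m_1\Tmin<m_1\Ton\le\Imax$ and $2d<1+d^2$, condition (\ref{eq:old}) implies (\ref{eq:condb}) term by term. With $s=\Ton/\tau$, the first term of (\ref{eq:old}) is at least $s/(2\cosh s-2)$. This exceeds $1/2$ for $s\le1.6$, so (\ref{eq:old}) requires $\tau<\frac58\Ton$. The right-hand side of (\ref{eq:conda}) is positive for all time constants.

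\begin{proof}
\subsection{Model of One Filter Section}
In parts A--D we fix one section, write $y$ for its state, and treat the on time $t$ as a free input. Time is measured in units of $\tau_j$ and current in units of $m_1\tau_j$. The ramp then has slope one, and the amplitude bound is $A=A_{ub}/(m_1\tau_j)$. Put
\begin{align*}
\delta=t-\Ton,\qquad\theta=t+\Toff,\qquad d=e^{-\Tmin},\qquad b=e^{-\rho T}\le d,
\end{align*}
and define
\begin{gather*}
\alpha(s)=\frac{s}{1-e^{-s}}-1,\qquad k(t)=\frac{1-e^{-t}}{1-e^{-\theta}},\qquad Q(t)=k(t)\alpha(t),\\
\zeta(t)=\int_0^te^{-(t-r)}w(r)\,\dd r,\qquad Z(t)=\frac{\zeta(t)}{1-e^{-\theta}},\qquad \sigma=\frac{\theta^2}{4\sinh^2(\theta/2)} .
\end{gather*}
For a function $f$ of $t$, we write $f_*=f(\Ton)$ and $\tilde f=f(t)-f_*$. One cycle of (\ref{eq:model}) maps $(v,y)$ to
\begin{align}\label{eq:cycle}
v^+=v+\delta,\qquad y^+=e^{-\theta}y+(1-e^{-\theta})(kv+Q+Z),
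\end{align}
and $y_*(v)=k_*v+Q_*+Z_*$.

The function $\alpha(s)=\frac s2\coth\frac s2+\frac s2-1$ is convex, because $(s\coth s)''=2(s\coth s-1)/\sinh^2s>0$. It has $\alpha(0)=0$ and $\alpha'\ge\alpha'(0)=1/2$. The quantity $\sigma$ lies in $(0,1)$ and decreases with $\theta$. Differentiation gives
\begin{align}\label{eq:deriv}
\alpha'(s)=1-\frac{\alpha(s)}{e^s-1},\qquad k'=(e^{\Toff}-1)\frac{\sigma}{\theta^2},\qquad Q'=k\left(1-\frac{\alpha(t)}{e^\theta-1}\right).
\end{align}
In particular, $k$ increases from $k(0)=0$ toward $1$.

In the two cases of the theorem we choose
\begin{align}
\text{(a)}\quad&\phi(t)=\frac{\delta}{\theta}=1-\frac T\theta,&\varepsilon_j&=\frac{(1-D)S_j}{2(2-D)}-\frac{4A}{\rho},\label{eq:epsa}\\
\text{(b)}\quad&\phi(t)=\delta,&\varepsilon_j&=1-\frac{2d\,\Tmin}{(1-d)^2}-2\Lambda,\label{eq:epsb}
\end{align}
where $\Lambda=A/(1-d)+2dA_l/(1-d)^2$ and $A_l=A/\sqrt{1+\omega_l^2\tau_j^2}$. An individual $\varepsilon_j$ may be negative. We will construct a function $V$ and a constant $c>0$ such that, for $t\ge\Tmin$ and $v\ge0$,
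\begin{align}
0\le V(v,y)&\le\frac{(y-y_*(v))^2}{2c},\label{eq:Vbound}\\
V(v^+,y^+)-V(v,y)&\le\phi(t)\,(y^+-y-\varepsilon_j\delta)&&\text{if }v^+\ge0,\label{eq:diss}\\
y^+-y&\le\varepsilon_j\delta&&\text{if }\delta\le0\text{ and }y=y_*(v).\label{eq:early}
\end{align}

\subsection{Storage Function}
Let $J$ be the range of the increasing function $\phi$ on $[\Tmin,\infty)$. It is an interval that contains $0$. For a function $f$ of $t$, write $\check f=f\circ\phi^{-1}$, and put
\begin{align*}
E(x)=\int_0^x\big(\check k(s)-k_*\big)\,\dd s\ge0 .
\end{align*}
Let $F(t)$ be continuous and nondecreasing with $F(\Ton)=0$. Both $F$ and $c$ are chosen in parts C and D. Define
\begin{align}
V(v,y)=\sup_{x\in J}\ell_x(v,y),\qquad \ell_x(v,y)=x\big(y-y_*(v)\big)-vE(x)-\int_0^x\check F-\frac c2x^2 .
\end{align}
The terms $vE(x)$ and $\int_0^x\check F$ are nonnegative, and $\ell_0=0$. This proves (\ref{eq:Vbound}).

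Fix a cycle with $v,v^+\ge0$ and a point $x_+\in J$. Put
\begin{align*}
p=\phi(t),\qquad \xi(r)=p+e^{-r}(x_+-p),\qquad x=\xi(\theta),\qquad \nu=x-x_+=(1-e^{-\theta})(p-x_+).
\end{align*}
For $0\le r\le\theta$, the path $\xi$ stays in $J$ and satisfies $\xi'=p-\xi$. To prove (\ref{eq:diss}), it suffices to show that
\begin{align}\label{eq:goal}
R\triangleq p\,(y^+-y)-\ell_{x_+}(v^+,y^+)+\ell_x(v,y)\ge\varepsilon_j\,\delta p .
\end{align}
Indeed, we can then use $\ell_x\le V$ and take the supremum over $x_+$.

By (\ref{eq:cycle}), $(p-x_+)y^+-(p-x)y=\nu(kv+Q+Z)$. The filter state therefore cancels, and
\begin{gather}
R=R_0+k_*\delta x_++\nu(\tilde Q+\tilde Z)-\int_{x_+}^x\check F-\frac c2(x^2-x_+^2),\\
R_0=\nu\tilde kv+v^+E(x_+)-vE(x)=v\,G(\theta)+\delta E(x_+),\nonumber
\end{gather}
where $G(r)=\tilde k\,(\xi(r)-x_+)-E(\xi(r))+E(x_+)$. We have $G(0)=0$ and $G'=(\check k(p)-\check k(\xi))(p-\xi)\ge0$. If $\delta\ge0$, then $R_0\ge0$. If $\delta<0$, then $v\ge|\delta|$ because $v^+\ge0$, and for every $r\in[0,\theta]$,
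\begin{align*}
R_0\ge|\delta|\,\big(G(r)-E(x_+)\big)=\delta\big(E(\xi)-\tilde k\,(\xi-x_+)\big).
\end{align*}
Put $\delta_-=\min\{\delta,0\}$ and $\underline k=\min\{k,k_*\}$, so that $k_*\delta+\tilde k\delta_-=\underline k\delta$. For either sign of $\delta$ and every $r\in[0,\theta]$, we obtain
\begin{align}\label{eq:master}
R\ge k_*\delta\xi+\delta_-E(\xi)-\underline k\,\delta\,(\xi-x_+)+\nu(\tilde Q+\tilde Z)-\int_{x_+}^x\check F-\frac c2(x^2-x_+^2).
\end{align}
The right-hand side does not contain the inductor current.

\subsection{Dissipation Inequality in Case (a)}
We choose
\begin{align}
F(t)=\tilde Q-\underline k\,\phi(t)\,\alpha(\theta),\qquad c=k_*+\frac{2AT}{1-b},\qquad \kappa=\frac{(1-D)S_j}{2}.
\end{align}

\emph{Bound on $E$.} By (\ref{eq:deriv}) and $\phi'=T/\theta^2$, the slope $\dd k/\dd\phi=(e^{\Toff}-1)\sigma/T$ decreases for all $t\ge0$. Thus $\check k$ extends to a concave function on $[-x_0,1)$, where $x_0=\Ton/\Toff$, with $\check k(-x_0)=0$ and $\check k(0)=k_*$. It follows that $|\check k(s)-k_*|\le k_*|s|/x_0$, and hence $E(\xi)\le k_*\xi^2/(2x_0)$. Since $p\ge-x_0$,
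\begin{align}\label{eq:Ebound}
\min\{p,0\}\,E(\xi)\ge-\tfrac12k_*\xi^2 .
\end{align}

\emph{Slope of $F$.} We have $(\phi\,\alpha(\theta))'=\alpha'(\theta)-T(1-\sigma)/\theta^2$. The factor that multiplies $k$ in the formula for $Q'$ is at least $\alpha'(\theta)>0$, so replacing $k$ by $\underline k$ there gives a lower bound. For $t<\Ton$, concavity gives $|\phi|\,\dd k/\dd\phi\ge k_*-k$. Hence, for $t\ne\Ton$,
\begin{align*}
\frac{\dd F}{\dd\phi}\ge\underline k\left[\frac{\theta^2}{T}\,\frac{\alpha(\theta)-\alpha(t)}{e^\theta-1}+1-\sigma\right]+(k_*-\underline k)\,\alpha(\theta).
\end{align*}
Here $\alpha(\theta)-\alpha(t)\ge\Toff/2$ and $\theta^2/(e^\theta-1)=\sigma(1-e^{-\theta})$. The bracket is therefore at least a convex combination of $\frac12(1-D)(1-e^{-\theta})$ and $1$. Also $\alpha(\theta)\ge\theta/2\ge(1-e^{-\theta})/2$. This gives
\begin{align}\label{eq:slope}
\frac{\dd F}{\dd\phi}\ge\frac{1-e^{-\theta}}2\big[(1-D)\underline k+k_*-\underline k\big]\ge\kappa .
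\end{align}
For $t>\Ton$, the last step follows from $(1-e^{-\theta})k_*\ge S_j$. For $t<\Ton$, it follows from $(1-e^{-\theta})k=1-e^{-t}$ and
\begin{align}\label{eq:ratio}
(1-e^{-\theta})(k_*-k)=\frac{1-e^{-\Toff}}{1-e^{-T}}\,(e^{-t}-e^{-\Ton}),\qquad \frac{1-e^{-\Toff}}{1-e^{-T}}\ge1-D .
\end{align}
In particular, $F$ is increasing, as part B requires.

\emph{Interference.} We have $\nu\tilde Z=(p-x_+)\psi(t)$, where $\psi(t)=\zeta(t)-(1-e^{-\theta})Z_*$. This function vanishes at $\Ton$, and $\psi'=w-\zeta-e^{-\theta}Z_*$. From $|\zeta|\le A(1-e^{-t})$ and $|Z_*|\le A$, we get $|\psi'|\le2A$ and $|\psi|\le2A|\delta|$. Next,
\begin{align*}
\delta(p-x_+)=\delta p\,(1-x_+)-Tp\,x_+,\qquad 0<1-x_+\le\frac1\rho,\qquad Tp^2\le\frac{\delta p}\rho .
\end{align*}
Convexity of the square gives $x^2-x_+^2\le(1-e^{-\theta})(p^2-x_+^2)$. Since $1\le(1-e^{-\theta})/(1-b)\le\theta/(\rho T)$ and $\theta p^2=\delta p$, this implies
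\begin{align*}
Tx_+^2\le\frac{\delta p}{\rho}-\frac{T}{1-b}(x^2-x_+^2).
\end{align*}
Combining these estimates with $2|px_+|\le p^2+x_+^2$, we find
\begin{align}\label{eq:int}
\nu\tilde Z\ge-2A\,|\delta(p-x_+)|\ge-\frac{4A}\rho\,\delta p+\frac{AT}{1-b}(x^2-x_+^2).
\end{align}

\emph{Averaging.} We average (\ref{eq:master}) over $r\in[0,\theta]$ and use the identities
\begin{gather*}
\int_0^\theta(\xi-x_+)\,\dd r=\nu\,\alpha(\theta),\qquad p\int_0^\theta\xi\,\dd r=\int_0^\theta\xi^2\,\dd r+\frac{x^2-x_+^2}2,\\
\nu F(t)-\int_{x_+}^x\check F=\int_0^\theta\big(\check F(p)-\check F(\xi)\big)(p-\xi)\,\dd r .
\end{gather*}
We then insert (\ref{eq:Ebound}), (\ref{eq:slope}), and (\ref{eq:int}). The multiples of $x^2-x_+^2$ cancel by the choice of $c$, and
\begin{align}
R\ge\int_0^\theta\left[\frac{k_*}2\xi^2+\kappa(p-\xi)^2\right]\dd r-\frac{4A}\rho\,\delta p .
\end{align}
Because $k_*\ge S_j$ and $\xi^2+(1-D)(p-\xi)^2\ge\frac{1-D}{2-D}p^2$, this proves (\ref{eq:goal}).

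Under the assumptions of (\ref{eq:early}), $\tilde kv\le0$, so
\begin{align}\label{eq:early2}
y^+-y\le(1-e^{-\theta})(\tilde Q+\tilde Z).
\end{align}
The function $(1-e^{-\theta})\tilde Q=t-1+e^{-t}-(1-e^{-\theta})Q_*$ is convex in $t$ and vanishes at $\Ton$. At $t=0$ it equals $-(1-e^{-\Toff})k_*\alpha(\Ton)$, which is at most $-\kappa\Ton$ by (\ref{eq:ratio}). Hence $y^+-y\le\kappa\delta+|\psi|\le(\kappa-2A)\delta\le\varepsilon_j\delta$.

\subsection{Dissipation Inequality in Case (b)}
We bound the filtered interference as in \cite{note}. Write $\zeta(t)=g(t)-g(0)e^{-t}$, where $g(t)=\int_0^\infty e^{-r}w(t-r)\,\dd r$. The representation (\ref{eq:class}) gives $|g|\le A_l$ and $|g'|\le A$. For $t\ge\Tmin$,
\begin{align*}
|Z'|\le\frac{|\zeta'|}{1-e^{-\theta}}+\frac{e^{-\theta}|\zeta|}{(1-e^{-\theta})^2}\le\frac{A+dA_l}{1-d}+\frac{d(1+d)A_l}{(1-d)^2}=\Lambda .
\end{align*}
By (\ref{eq:deriv}), $k-Q'\le\alpha(t)/(e^t-1)=1-\alpha'(t)$, which decreases with $t$. Therefore
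\begin{align}\label{eq:L}
Q'+Z'\ge k-L,\qquad L\triangleq1-\alpha'(\Tmin)+\Lambda=\frac{d\,\Tmin}{(1-d)^2}-\frac d{1-d}+\Lambda>0,
\end{align}
and $\varepsilon_j=1-2L-2d/(1-d)$. We choose
\begin{align}
F(t)=\tilde Q+\tilde Z-\underline k\,\delta+L\delta,\qquad c=L+\frac b{1-b}.
\end{align}
The function $F$ is nondecreasing because $(\underline k\delta)'\le k$. Hence $\nu F(t)\ge\int_{x_+}^x\check F$.

Take $r=\theta$ in (\ref{eq:master}). We can write $k_*\delta x+\delta_-E(x)=\bar k\delta x$, where $\bar k$ is either $k_*$ or the mean of $\check k$ between $0$ and $x$. In both cases $k(\Tmin)\le\bar k\le1$. Moreover, $x=\delta-\nu/(e^\theta-1)$, so $(x^2-x_+^2)/2=\nu x-\nu^2/2\le\nu\delta-\nu^2/2$. Thus
\begin{align*}
R\ge\bar k\delta x-L\delta\nu-\frac c2(x^2-x_+^2)\ge\bar k\delta^2-\left(\frac{\bar k}{e^\theta-1}+L+c\right)\delta\nu+\frac c2\nu^2\ge(\bar k-2c)\,\delta^2,
\end{align*}
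since the factor in parentheses lies in $[0,2c]$. This proves (\ref{eq:goal}), because
\begin{align*}
\bar k-2c\ge\frac{1-d}{1-b}-\frac{2b}{1-b}-2L=1-\frac{d+b}{1-b}-2L\ge\varepsilon_j .
\end{align*}
Finally, $(1-e^{-\theta})(k(\Tmin)-L)\ge1-d-L\ge\varepsilon_j$. Together with (\ref{eq:early2}) and (\ref{eq:L}), this proves (\ref{eq:early}).

\subsection{Stability of the Closed Loop}
We return to physical units. The functions $\phi$ of the different sections agree up to positive constant factors, which we absorb into their storage functions $V_j$. Conditions (\ref{eq:conda}) and (\ref{eq:condb}) both state that $\varepsilon=\sum_j\mu_j\varepsilon_j>0$. Put
\begin{align*}
\delta_n=\ton[n]-\Ton,\quad p_n=\phi(\ton[n]),\quad \tilde y_n=y[n]-I_c,\quad U_n=\sum_j\mu_jV_j(i_v[n],y_j[n]).
\end{align*}
Suppose that $i_v[n]\ge0$ for $0\le n\le M$. Adding the inequalities (\ref{eq:diss}) with weights $\mu_j$ gives
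\begin{align*}
U_n-U_{n-1}\le p_n(\tilde y_n-\tilde y_{n-1})-\varepsilon m_1\delta_np_n\qquad(1\le n\le M).
\end{align*}
For $n\ge1$, (\ref{eq:trigger}) shows that $\tilde y_n\ge0$, and that $\tilde y_n>0$ only if $p_n$ takes its least possible value, which is negative. Hence
\begin{align*}
\sum_{n=1}^Mp_n(\tilde y_n-\tilde y_{n-1})=p_M\tilde y_M+\sum_{n=1}^{M-1}(p_n-p_{n+1})\tilde y_n-p_1\tilde y_0\le-p_1\tilde y_0 .
\end{align*}
Below, $C$ and $C_B$ denote constants that may change from line to line but depend neither on $M$ nor on the trajectory. Since $p_1^2\le C\delta_1p_1$, we have $|p_1\tilde y_0|\le\frac12\varepsilon m_1\delta_1p_1+C\tilde y_0^2$. With (\ref{eq:Vbound}), this gives
\begin{align}\label{eq:sum}
\sum_{n=1}^M\delta_np_n\le C\|\chi[0]\|^2 .
\end{align}
Let $\|\chi[0]\|\le B$. Every term of (\ref{eq:sum}) is nonnegative, and $\delta\phi\to\infty$ as $t\to\infty$. Thus the on times are at most $C_B$, and $\sum\delta_n^2\le C_B\|\chi[0]\|^2$.

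The current is bounded as well. By (\ref{eq:cycle}) and induction, $y_j[n]\ge-A'$, where $A'$ is the largest of $A_{ub}$ and the numbers $|y_j[0]|$. The valley current rises only if $\ton[n]>\Ton$. In such a cycle, $I_c=y[n]\ge S\,i_v[n-1]-A'$. Therefore $i_v[n]\le C_B$ for all $n\le M$.

By (\ref{eq:cycle}) and these bounds, the errors $\eta_j[n]=y_j[n]-y_{j*}(i_v[n])$ satisfy
\begin{align*}
|\eta_j[n]|\le e^{-\rho T/\tau_j}|\eta_j[n-1]|+C_B|\delta_n| .
\end{align*}
Hence $\sum_n\eta_j[n]^2\le C_B\|\chi[0]\|^2$. The current error is determined by
\begin{align*}
\tilde y_n=\Big(\sum_j\mu_jk_{j*}\Big)(i_v[n]-I_v)+\sum_j\mu_j\eta_j[n].
\end{align*}
This identity shows that $\tilde y_n$ is bounded. For $n\ge1$, it vanishes unless $|\delta_n|=\Ton-\Tmin$, so $\tilde y_n\le C_B|\delta_n|$. Altogether,
\begin{align}\label{eq:l2}
\sum_{n=0}^M\|\chi[n]\|^2\le C_B\|\chi[0]\|^2 .
\end{align}
A trajectory as in (S1) therefore stays in a ball whose radius $B'$ depends only on $B$. Applying (\ref{eq:l2}) from time $n$ onward shows that the tails $\Sigma_n=\sum_{i\ge n}\|\chi[i]\|^2$ satisfy $\Sigma_{n+1}\le(1-1/C_{B'})\Sigma_n$. This proves (S1).

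For (S2), consider a cycle with $\delta_n<0$. For a fixed on time, $y[n]$ is affine in $\chi[n-1]$ with coefficients in $[0,1]$. Applying (\ref{eq:early}) at the operating point gives $0\le\tilde y_n\le\varepsilon m_1\delta_n+C\|\chi[n-1]\|$. Hence $i_v[n]\ge I_v-C\|\chi[n-1]\|$, and this also holds when $\delta_n\ge0$. Property (S2) now follows from (\ref{eq:l2}) by induction on $M$.
\end{proof}

The next theorem shows that $m_1S/h(0)$ is the correct scale for the interference margin.

\begin{theorem}\label{thm:margin}
Fix a filter (\ref{eq:filter}) and $\omega_l\ge0$. Let $A^\star$ be the supremum of all $A_{ub}$ for which (S1) and (S2) hold for every interference (\ref{eq:class}) and every constant command with $I_v>0$. Then
\begin{align}\label{eq:margin}
\frac{\rho\,(1-D)}{8\,(2-D)}\le\frac{A^\star h(0)}{m_1S}\le\frac12 .
\end{align}
The middle ratio tends to $1/2$ as $\max_j\tau_j/\Tmin\to0$, uniformly in the order and the weights. For $N=1$, its upper limit as $\tau_1\to\infty$ is at most $(1-D)/2$.
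\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}(a). For the upper bound, let $A_{ub}>m_1S/(2h(0))$ and $\Omega>\omega_l$, and take
\begin{align*}
w(t)=-\frac{A_{ub}}\Omega\int_\Omega^{2\Omega}\cos\big(\omega(t-\Ton)\big)\,\dd\omega .
\end{align*}
This interference satisfies (\ref{eq:class}) and $w(\Ton)=-A_{ub}$, and every $Z_{j*}$ tends to zero as $\Omega\to\infty$. Let $\Delta$ be the characteristic function derived in Appendix~\ref{sec:lin}, and let $\beta_j=e^{-T/\tau_j}$. As $\Omega\to\infty$ and $I_v\downarrow0$,
\begin{align}\label{eq:limit}
\Delta(-1)\to\sum_j\mu_j\frac{m_1(S_j-2\beta_jQ_{j*})-2A_{ub}/\tau_j}{1+\beta_j}\le\sum_j\frac{\mu_j}{\tau_j}\,\frac{m_1\tau_jS_j-2A_{ub}}{1+\beta_j}.
\end{align}
In the last sum, $m_1\tau_jS_j-2A_{ub}$ increases with $\tau_j$, while $1/(1+\beta_j)$ decreases. By Chebyshev's sum inequality with weights $\mu_j/\tau_j$, the sum is at most a positive multiple of $m_1S-2A_{ub}h(0)<0$. We can therefore choose $\Omega$ and $I_v>0$ with $\Delta(-1)<0$. Since $\Delta(\infty)$ increases strictly with $I_v$, we can also arrange $\Delta(\infty)\ne0$. By Appendix~\ref{sec:lin}, (S1) and (S2) cannot both hold.

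For $N=1$, the same argument applied to the limit in (\ref{eq:limit}) bounds the ratio by $\frac12-\beta_1Q_{1*}/S_1$. Here $\beta_1Q_{1*}/S_1=\alpha(\Ton/\tau_1)/(e^{T/\tau_1}-1)$, which tends to $D/2$.

Finally, let $s=\Tmin/\max_j\tau_j$ and $d=e^{-s}$. The function $se^{-s}/(1-e^{-s})^2$ is decreasing, so the left-hand side of (\ref{eq:condb}) is at most
\begin{align*}
\frac{sd}{(1-d)^2}+\frac{1+d}{(1-d)^2}\,\frac{A_{ub}h(0)}{m_1}.
\end{align*}
Since $S\le1$, Theorem~\ref{thm:main}(b) shows that the lower limit of the ratio as $s\to\infty$ is at least $1/2$.
\end{proof}

The last statement of Theorem~\ref{thm:margin} shows that the factor $1-D$ in (\ref{eq:conda}) is needed. The assumption $\mu_j>0$ is needed too: real poles and a nonnegative impulse response are not enough.

\begin{theorem}\label{thm:cascade}
Let $w=0$, $\Ton=\Toff$, $e^{-\Ton/\tau}=4/5$, and $H(s)=(1+s\tau)^{-1}(1+s\tau/2)^{-1}$. For all sufficiently large $I_v$, the operating point is an unstable equilibrium of the constant off-time loop.
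\end{theorem}

\begin{proof}
The filter has the form (\ref{eq:filter}) with $\tau_1=\tau$, $\tau_2=\tau/2$, and weights $\mu_1=2$, $\mu_2=-1$. At the operating point, its output during the on interval is $I_vf(t)+f_0(t)$. Here $f_0$ is smooth and independent of $I_v$, and
\begin{align*}
f(t)=1-\tfrac{10}{9}q+\tfrac{25}{41}q^2,\qquad q=e^{-t/\tau}\in\left[\tfrac45,1\right].
\end{align*}
We have
\begin{align*}
f(t)-f(\Ton)=\left(q-\tfrac45\right)\left[\tfrac{25}{41}\left(q+\tfrac45\right)-\tfrac{10}9\right]\le-\tfrac5{369}\left(q-\tfrac45\right).
\end{align*}
For large $I_v$, the output therefore first reaches $I_c$ at $\Ton$, and it does so with positive slope. Thus the operating point is an equilibrium with $\Delta(\infty)>0$. Substituting $1-k_{1*}=4/9$, $1-k_{2*}=16/41$, $\beta_1=16/25$, and $\beta_2=256/625$ into (\ref{eq:gamma}) and (\ref{eq:char}) gives
\begin{align*}
\Delta(-1)=\frac{400\,I_v}{41\,\tau}\left(\frac19-\frac{100}{881}\right)+O(1).
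\end{align*}
This is negative for large $I_v$, and Appendix~\ref{sec:lin} gives instability.
\end{proof}

\section{Constant On-Time Valley Control}\label{sec:cot}
In valley control the on time is fixed, and the current is sensed while it falls. The off interval ends at the first $t\ge\Toff^{\text{min}}$ with $y\le I_c$, where $0<\Toff^{\text{min}}<\Toff=m_1\Ton/m_2$.

If the filter input is zero during the on interval, as in \cite[Theorem 4]{note}, an upper bound on the current is unavoidable. To see this, take $N=1$ and $w=0$. A period-one orbit with peak current $I_p$ has
\begin{align*}
I_c\le\frac{1-e^{-\Toff/\tau}}{1-e^{-T/\tau}}\,I_p .
\end{align*}
For large $I_p$, this is less than the valley current $I_p-m_2\Toff$. The filter output is then rising at the end of the off interval, so the comparator would have tripped earlier. The obstruction disappears if the filter input is held at a high level instead of zero.

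\begin{theorem}\label{thm:valley}
Consider constant on-time valley control with a filter (\ref{eq:filter}) whose input is held at a constant $I_h$ during the on interval. Then Theorem~\ref{thm:main} holds with $(m_1,\Ton,\Toff,\Tmin)$ replaced by $(m_2,\Toff,\Ton,\Toff^{\text{min}})$, and with the valley currents $i_v[n]$ and $I_v$ replaced by $I_h-i_p[n]$ and $I_h-I_p$, where $i_p[n]$ is the peak current. In particular, for $w=0$ and $I_p\le I_h$, every trajectory whose current stays at or below $I_h$ converges to the operating point.
\end{theorem}

\begin{proof}
Replace the inductor current $i$ by $I_h-i$, each $y_j$ by $I_h-y_j$, the command by $I_h-I_c$, and $w$ by $-w$. The new current rises with slope $m_2$ in the variable interval, and the new filter input is zero in the fixed interval. Because $\sum_j\mu_j=1$, the comparator trips when the new output is at least the new command. This is the system (\ref{eq:model})--(\ref{eq:trigger}).
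\end{proof}

\section{Conclusion}
For constant off-time control in continuous conduction, with a constant command and repeating interference, this paper establishes two results: (1) a large-signal stability criterion for relaxation filters of any order and any time constants, which contains \cite[Theorem 2]{note} and needs no upper bound on the current; (2) two-sided bounds that identify $m_1S/h(0)$ as the load-independent interference margin, up to a factor set by the switching times. This factor tends to $1/2$ for fast filters. Its exact value for slow filters is not determined here, and discontinuous conduction is not covered.

\appendices
\section{Linearized Model of the Current Control Loop with a Filter of Order $N$}\label{sec:lin}
The following calculation specializes the sampled-data method of \cite{fang} to (\ref{eq:model}). It does not use the signs of the weights. At the operating point, the slope of $y_j$ just before turn-off is
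\begin{align}\label{eq:gamma}
\gamma_j&=\frac{I_v+m_1\Ton+w(\Ton)-y_{j*}(I_v)}{\tau_j}\nonumber\\
&=m_1\big(S_j-\beta_jQ_{j*}-Z_{j*}\big)+\frac{(1-k_{j*})I_v+w(\Ton)}{\tau_j},
\end{align}
where $\beta_j=e^{-T/\tau_j}$, and $k_{j*}$, $Q_{j*}$, $Z_{j*}$ are the normalized quantities of section $j$. With tildes denoting small deviations from the operating point,
\begin{gather*}
\tilde i_v[n]=\tilde i_v[n-1]+m_1\tilde t_{\text{on}}[n],\qquad \sum_j\mu_j\tilde y_j[n]=0,\\
\tilde y_j[n]=\beta_j\tilde y_j[n-1]+S_j\tilde i_v[n-1]+\gamma_j\tilde t_{\text{on}}[n].
\end{gather*}
For $|z|\ge1$, these equations have a solution proportional to $z^n$ with $\tilde i_v[n]=z^n$ whenever $\Delta(z)=0$, where
\begin{align}\label{eq:char}
\Delta(z)=\sum_j\mu_j\frac{m_1S_j+\gamma_j(z-1)}{z-\beta_j},\qquad \Delta(\infty)=\sum_j\mu_j\gamma_j,\qquad \Delta(-1)=\sum_j\mu_j\frac{2\gamma_j-m_1S_j}{1+\beta_j}.
\end{align}

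Suppose that $\Delta(-1)<0$ and $\Delta(\infty)\ne0$. Then the operating point is not a Lyapunov stable equilibrium. Assume that it is one. The output then reaches $I_c$ from below at $\Ton$, so its slope $\Delta(\infty)$ is positive. Nearby states have on times near $\Ton$, because $m_1(\ton[n]-\Ton)=i_v[n]-i_v[n-1]$. By the implicit function theorem, the cycle map is continuously differentiable near the operating point, with the linearization above. The function $\Delta$ changes sign on $(-\infty,-1)$, so the linearization has a real eigenvalue below $-1$. This contradicts stability.

\begin{thebibliography}{11}
\bibitem{partone}
X.~Cui and A.-T. Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach -- Part I: Modeling and analysis,'' arXiv:2206.10518, 2022.

\bibitem{parttwo}
X.~Cui and A.-T. Avestruz, ``Overcoming high frequency limitations of current-mode control using a control conditioning approach -- Part II: Implementation and hardware,'' arXiv:2206.10523, 2022.

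\bibitem{lcss}
X.~Cui and A.-T. Avestruz, ``Large-signal stability guarantees for cycle-by-cycle controlled DC--DC converters,'' {\em IEEE Control Systems Letters}, vol.~7, pp.~763--768, 2023.

\bibitem{note}
X.~Cui and A.-T. Avestruz, ``A note on low-pass filter conditioning for current-mode control,'' arXiv:2206.06997, 2022.

\bibitem{fang}
C.-C. Fang, ``Bifurcation boundary conditions for switching DC-DC converters under constant on-time control,'' arXiv:1202.4534, 2012.

\bibitem{gelig}
A.~Kh. Gelig and A.~N. Churilov, {\em Stability and Oscillations of Nonlinear Pulse-Modulated Systems}. Birkh\"auser, 1998.

\bibitem{churilov}
A.~N. Churilov, ``An LMI approach to stability analysis of PWM DC-DC buck converters,'' arXiv:math/0610664, 2006.

\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems, Parts I and II,'' {\em Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--393, 1972.

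\bibitem{chaffey}
T.~Chaffey, H.~J. van Waarde, and R.~Sepulchre, ``Relaxation systems and cyclic monotonicity,'' arXiv:2312.03389, 2023.

\bibitem{zames}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' {\em SIAM Journal on Control}, vol.~6, no.~1, pp.~89--108, 1968.

\bibitem{goebel}
R.~Goebel, A.~R. Teel, T.~Hu, and Z.~Lin, ``Conjugate convex Lyapunov functions for dual linear differential inclusions,'' {\em IEEE Transactions on Automatic Control}, vol.~51, no.~4, pp.~661--666, 2006.
\end{thebibliography}
\end{document}
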